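\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\title{A short martingale proof for the sequential block bootstrap in a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharipov, Tewes and Wendler proved an almost sure functional central limit theorem for the nonoverlapping block bootstrap of near epoch dependent data in a Hilbert space. We give a short proof that needs no earlier bootstrap result and no fourth moment inequality. After a martingale decomposition, one elementary exponential bound controls both the largest block sum and the bootstrap variance. The bound holds for all block lengths at once, so the block length no longer has to be monotone or constant on dyadic intervals, and it may depend on the data.
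\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

A change in the mean of a functional time series can be detected by the CUSUM statistic without any reduction of dimension. The limit law of this statistic involves the unknown long run covariance operator. Sharipov, Tewes and Wendler (2016) therefore took critical values from the nonoverlapping block bootstrap of Carlstein (1986). Their main theorem justifies this: for almost every realization of the data, the resampled partial sum process has the same Brownian limit as the original one.

Their proof starts from the bootstrap central limit theorem of Dehling, Sharipov and Wendler (2015) and from the convergence of the bootstrap second moment established there. These results rest in turn on a coupling construction, moment bounds and a central limit theorem under near epoch dependence. The step from the mean to the process adds Hilbert space versions of a fourth moment bound of Borovkova, Burton and Dehling (2001) and of the inequalities of M\'oricz and Rosenthal, a tightness criterion, and arguments along dyadic subsequences.

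Sharipov and Wendler (2020) applied the theorem to covariance operators. Sequential results for other resampling schemes were obtained by Calhoun (2018) in finite dimension, by Bucchia and Wendler (2017) for Hilbert space-valued fields and by Heinrichs and Rodr\'iguez (2026) in Banach spaces. These give consistency in probability or joint weak convergence. We know of no other proof of the almost sure theorem.

Given the data, the bootstrap process is, up to one incomplete block, a random walk with independent steps. It is therefore enough to show that sums inside a block are uniformly small and that the covariance of a step converges. The decomposition of Gordin (1969), in the nonadapted form found in Voln\'y (1993), reduces both questions to martingale differences $D_i$. For an interval $I$ we have
\begin{equation}\label{square}
\Big\|\sum_{i\in I}D_i\Big\|^2=\sum_{i\in I}\|D_i\|^2+2\sum_{i\in I}\Big\langle\sum_{h\in I,\,h<i}D_h,\,D_i\Big\rangle .
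\end{equation}
Summed over the blocks, the first term on the right is an ergodic sum in which the blocks no longer appear. The second is a martingale whose quadratic variation is controlled by the largest sum over a short interval. We estimate it with the exponential supermartingale of Bercu and Touati (2008). For a single interval, this bounds the largest sum in terms of itself, and solving the inequality answers the first question. For all blocks together, the same estimate then answers the second.

This double use of \eqref{square}, carried out in Lemma \ref{blocks}, is the contribution of the present paper. The other ideas are known. Reducing bootstrap consistency to a variance and a Lindeberg condition is classical, see K\"unsch (1989) and Peligrad (1998). Martingale approximation has been used for long run variance estimators, for instance by Wu (2009) and Atchad\'e (2011). The separation of the incomplete block follows Sharipov et al.\ (2016).

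Sections \ref{secfclt} and \ref{secboot} state the limit theorems for the data and for the bootstrap, and Section \ref{secapp} gives the consequence for the CUSUM test. The proofs are in the appendix. Beyond elementary facts, they quote only the ergodic theorem, Doob's $L_2$ inequality, the martingale invariance principle in $\R^d$ and the standard approximation theorem for weak convergence.

\subsection{Functional central limit theorem for functionals of mixing processes}\label{secfclt}

Throughout, $H$ is a separable real Hilbert space and $\xi=(\xi_i)_{i\in\Z}$ is a stationary sequence in a separable measurable space. Put $\F_l^m=\sigma(\xi_i:l\le i\le m)$. The sequence $\xi$ is \emph{absolutely regular} if
\[
\beta(m)=E\sup_{A\in\F_m^\infty}\big(P(A\mid\F_{-\infty}^0)-P(A)\big)\longrightarrow0 .
\]
A \emph{functional} of $\xi$ is a sequence of the form $X_i=f((\xi_{i+j})_{j\in\Z})$ with $f$ measurable. An $H$-valued functional is \emph{$L_1$-near epoch dependent} on $\xi$, with constants $a_m\to0$, if
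\[
E\big\|X_0-E[X_0\mid\F_{-m}^m]\big\|\le a_m .
\]
Absolute regularity implies ergodicity, so the ergodic theorem applies to every integrable real functional of $\xi$.

Weak convergence $\Rightarrow$ of processes refers to the space $D_H[0,1]$ of $H$-valued c\`adl\`ag functions with the Skorohod metric, which is dominated by the uniform metric. A \emph{Brownian motion with covariance operator $S$} is a continuous process $W$ in $H$ with $W(0)=0$ and independent increments, such that $\langle W(t)-W(s),x\rangle$ has law $N(0,|t-s|\langle Sx,x\rangle)$. It exists whenever $S$ is the covariance operator of a square integrable random element of $H$.

The first theorem of Sharipov et al.\ (2016) identifies the limit that the bootstrap has to reproduce. We reprove it along the way.

\begin{theorem}\label{fclt}
Let $(X_i)_{i\in\Z}$ be $H$-valued with mean $\mu$ and $L_1$-near epoch dependent on a stationary, absolutely regular sequence. Suppose that, for some $\delta>0$,
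\begin{enumerate}
\item $E\|X_1\|^{4+\delta}<\infty$,
\item $\sum_{m\ge1}m^2a_m^{\delta/(\delta+3)}<\infty$,
\item $\sum_{m\ge1}m^2\beta(m)^{\delta/(\delta+4)}<\infty$.
\end{enumerate}
Then the series
\begin{equation}\label{cov}
\langle Sx,y\rangle=\sum_{i\in\Z}E\big[\langle X_0-\mu,x\rangle\langle X_i-\mu,y\rangle\big],\qquad x,y\in H,
\end{equation}
converges absolutely, and for a Brownian motion $W$ with covariance operator $S$,
\[
\Big(\frac1{\sqrt n}\sum_{i=1}^{\lfloor nt\rfloor}(X_i-\mu)\Big)_{t\in[0,1]}\Rightarrow W .
\]
\end{theorem}

\subsection{Sequential bootstrap}\label{secboot}

Given a block length $p\le n$, let $k=\lfloor n/p\rfloor$ and $B_j=\{(j-1)p+1,\dots,jp\}$ for $j\le k$. Let $\pi_1,\dots,\pi_k$ be uniform on $\{1,\dots,k\}$, independent of each other and of the data. Listing the observations with indices in $B_{\pi_1},\dots,B_{\pi_k}$ gives the bootstrap sample $X_1^*,\dots,X_{kp}^*$. We write $E^*$ and $\Rightarrow_*$ for expectation and weak convergence with the data held fixed, and set
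\[
W_{n,p}^*(t)=\frac1{\sqrt{kp}}\sum_{i=1}^{\lfloor kpt\rfloor}(X_i^*-E^*X_i^*),\qquad t\in[0,1].
\]

\begin{theorem}\label{boot}
Under the assumptions of Theorem \ref{fclt} there is an event of probability one on which
\[
W_{n,p}^*\Rightarrow_*W
\]
holds for every sequence of block lengths $p=p(n)$ with
\begin{equation}\label{length}
p(n)\to\infty\qquad\text{and}\qquad p(n)=o\big(n/\log^6n\big).
\end{equation}
Here $W$ is the Brownian motion of Theorem \ref{fclt}.
\end{theorem}

This contains the main theorem of Sharipov et al.\ (2016), in which $p(n)$ is nondecreasing, of order $O(n^{1-\epsilon})$ and constant on each range $2^{l-1}<n\le2^l$. Since our exceptional set does not depend on $p$, the block length may also be computed from the sample, provided that \eqref{length} holds almost surely.

\begin{remark}
The condition $p(n)\to\infty$ is tacit in the original statement. It is a hypothesis of the theorem of Dehling et al.\ (2015) used in the original proof, and it cannot be dropped. Indeed, if $X_i=\xi_i-\xi_{i-1}$ with independent standard normal $\xi_i$, then $S=0$, while the bootstrap with $p=1$ has limit variance $2$.
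\end{remark}

\section{Application to change point tests}\label{secapp}

Suppose that we observe $Y_{n,i}=X_i+\Delta_n1_{\{i>\lfloor n\tau\rfloor\}}$ for $i\le n$, where $\tau\in(0,1)$ and the $\Delta_n\in H$ are deterministic with $\sqrt n\Delta_n\to\Delta$. The hypothesis of no change is the case $\Delta_n=0$. Let
\[
T_n=\max_{1\le m<n}\frac1{\sqrt n}\Big\|\sum_{i=1}^mY_{n,i}-\frac mn\sum_{i=1}^nY_{n,i}\Big\|,
\]
and let $T_n^*$ be the same statistic for the bootstrap sample $Y_{n,1}^*,\dots,Y_{n,kp}^*$, with $kp$ in place of $n$. The two corollaries of Sharipov et al.\ (2016) on a change in the mean extend to all block lengths in \eqref{length}.

\begin{corollary}\label{cusum}
Suppose that the assumptions of Theorem \ref{fclt} and \eqref{length} hold, and put $\phi_\tau(t)=\min(t,\tau)-t\tau$. Then
\[
T_n\Rightarrow\max_{t\in[0,1]}\|W(t)-tW(1)+\phi_\tau(t)\Delta\|,
\qquad
T_n^*\Rightarrow_*\max_{t\in[0,1]}\|W(t)-tW(1)\|\quad\text{a.s.}
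\]
\end{corollary}

Thus the bootstrap estimates the null distribution both under the hypothesis and under local alternatives.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Atchad\'e, Y.\,F. (2011). Kernel estimators of asymptotic variance for adaptive Markov chain Monte Carlo. \emph{Ann. Statist.} 39, 990--1011.
\item Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18, 1848--1869.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Borovkova, S., Burton, R. and Dehling, H. (2001). Limit theorems for functionals of mixing processes with applications to $U$-statistics and dimension estimation. \emph{Trans. Amer. Math. Soc.} 353, 4261--4318.
\item Bucchia, B. and Wendler, M. (2017). Change-point detection and bootstrap for Hilbert space valued random fields. \emph{J. Multivariate Anal.} 155, 344--368.
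\item Calhoun, G. (2018). Block bootstrap consistency under weak assumptions. \emph{Econometric Theory} 34, 1383--1406.
\item Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. \emph{Ann. Statist.} 14, 1171--1179.
\item Chen, X. and White, H. (1998). Central limit and functional central limit theorems for Hilbert-valued dependent heterogeneous arrays with applications. \emph{Econometric Theory} 14, 260--284.
\item Dehling, H., Sharipov, O.\,Sh. and Wendler, M. (2015). Bootstrap for dependent Hilbert space-valued random variables with application to von Mises statistics. \emph{J. Multivariate Anal.} 133, 200--215.
\item Gordin, M.\,I. (1969). The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188, 739--741.
\item Heinrichs, F. and Rodr\'iguez, L.-A. (2026). A functional central limit theorem for locally stationary time series in Banach spaces. arXiv:2609.25791.
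\item Jacod, J. and Shiryaev, A.\,N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\item K\"unsch, H.\,R. (1989). The jackknife and the bootstrap for general stationary observations. \emph{Ann. Statist.} 17, 1217--1241.
\item McLeish, D.\,L. (1975). A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3, 829--839.
\item Peligrad, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. \emph{Ann. Probab.} 26, 877--901.
\item Sharipov, O., Tewes, J. and Wendler, M. (2016). Sequential block bootstrap in a Hilbert space with application to change point analysis. \emph{Canad. J. Statist.} 44, 300--322. Statements are quoted from arXiv:1412.0446.
\item Sharipov, O.\,Sh. and Wendler, M. (2020). Bootstrapping covariance operators of functional time series. arXiv:1904.06721.
\item Voln\'y, D. (1993). Approximating martingales and the central limit theorem for strictly stationary processes. \emph{Stochastic Process. Appl.} 44, 41--74.
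\item Walk, H. (1977). An invariance principle for the Robbins--Monro process in a Hilbert space. \emph{Z. Wahrsch. Verw. Gebiete} 39, 135--150.
\item Wu, W.\,B. (2009). Recursive estimation of time-average variance constants. \emph{Ann. Appl. Probab.} 19, 1529--1552.
\end{list}}

\appendix

\section{Preliminary results}

We write $E_i=E[\,\cdot\mid\F_{-\infty}^i]$ and $\|Y\|_q=(E\|Y\|^q)^{1/q}$. Constants $C$ may change from line to line. For a sequence $x=(x_i)$ let
\[
x(I)=\sum_{i\in I}x_i,\qquad
M_{n,p}(x)=\max\big\{\|x(I)\|:\ I\subset\{1,\dots,n\}\text{ an interval},\ |I|\le p\big\}.
\]
Fix an orthonormal basis $(e_l)$ of $H$. Let $\mathcal L$ be the countable family consisting of the identity of $H$ and the linear forms $x\mapsto\langle x,e_l\pm e_m\rangle$.

We quote the classical martingale invariance principle in the following form (Jacod and Shiryaev, 2003, Theorem VIII.3.33).

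\begin{theorem}\label{classical}
For each $n$ let $(\zeta_{n,j},\mathcal G_{n,j})_{j\le k_n}$ be square integrable martingale differences in $\R^d$. Suppose that
\begin{equation}\label{lindeberg}
\sum_{j\le k_n}E\big[\|\zeta_{n,j}\|^21_{\{\|\zeta_{n,j}\|>\epsilon\}}\big]\to0\qquad\text{for all }\epsilon>0,
\end{equation}
and that $\sum_{j\le k_nt}E[\zeta_{n,j}\zeta_{n,j}^{\top}\mid\mathcal G_{n,j-1}]\to t\Sigma$ in probability for all $t\in[0,1]$, where $\Sigma$ is a fixed matrix. Then $V_n(t)=\sum_{j\le k_nt}\zeta_{n,j}$ converges weakly in $D_{\R^d}[0,1]$ to a Brownian motion with covariance $\Sigma$.
\end{theorem}

Hilbert space versions go back to Walk (1977). The one we need follows by projection, as in Chen and White (1998) and Sharipov et al.\ (2016).

\begin{lemma}\label{lift}
Let $(\zeta_{n,j},\mathcal G_{n,j})_{j\le k_n}$ be square integrable martingale differences in $H$ that satisfy \eqref{lindeberg}. Let $Y$ be centered and square integrable in $H$, with covariance operator $S$. Suppose that for all $L\in\mathcal L$ and $t\in[0,1]$,
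\begin{equation}\label{bracket}
\sum_{j\le k_nt}E\big[\|L\zeta_{n,j}\|^2\mid\mathcal G_{n,j-1}\big]\to t\,E\|LY\|^2\qquad\text{in }L_1 .
\end{equation}
Then $V_n(t)=\sum_{j\le k_nt}\zeta_{n,j}$ converges weakly to a Brownian motion $W$ with covariance operator $S$.
\end{lemma}

\begin{proof}
Let $P_d$ be the projection onto the span of $e_1,\dots,e_d$. By polarization and Theorem \ref{classical}, $P_dV_n\Rightarrow P_dW$ for each $d$. By Dini's theorem, $P_dW\to W$ uniformly, almost surely. Doob's inequality and \eqref{bracket} give
\[
E\sup_t\|V_n(t)-P_dV_n(t)\|^2\le4\sum_{j\le k_n}\big(E\|\zeta_{n,j}\|^2-E\|P_d\zeta_{n,j}\|^2\big)
\xrightarrow{n\to\infty}4E\|Y-P_dY\|^2,
\]
and the limit tends to $0$ as $d\to\infty$. These three facts imply $V_n\Rightarrow W$ by the approximation theorem (Billingsley, 1999, Theorem 3.2).
\end{proof}

The next lemma is Gordin's decomposition, and it is the only place where conditions 1--3 are used. The first half of its proof is the usual mixingale estimate, compare McLeish (1975).

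\begin{lemma}\label{gordin}
Under the assumptions of Theorem \ref{fclt} with $\mu=0$, there are $H$-valued functionals $(D_i)$ and $(Z_i)$ of $\xi$ with finite third moments such that
\begin{equation}\label{decomp}
X_i=D_i+Z_{i-1}-Z_i,\qquad E_iD_i=D_i,\qquad E_{i-1}D_i=0 .
\end{equation}
The series \eqref{cov} converges absolutely, and $S$ is the covariance operator of $D_1$.
\end{lemma}

\begin{proof}
We first show that $\gamma_l=\|E_{-l}X_0\|_3+\|X_0-E_lX_0\|_3$ is summable over $l\ge0$. Put $r=4+\delta$ and let $Y$ be $\F_m^\infty$-measurable. If $\|Y\|\le\lambda$ and $Y$ is constant on the sets $A_j\in\F_m^\infty$ of a finite partition, then
\[
\|E_0Y-EY\|_1\le\lambda\,E\sum_j\big|P(A_j\mid\F_{-\infty}^0)-P(A_j)\big|\le2\lambda\beta(m).
\]
By approximation, the bound $2\lambda\beta(m)$ holds whenever $\|Y\|\le\lambda$. For $Y\in L_r$, truncation at level $\lambda$ then gives
\[
\|E_0Y-EY\|_1\le\inf_{\lambda>0}\big(2\lambda\beta(m)+2\lambda^{1-r}\|Y\|_r^r\big)\le4\|Y\|_r\,\beta(m)^{1-1/r}.
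\]
Comparing $X_0$ with $E[X_0\mid\F_{-m}^m]$ and using stationarity, we obtain for $l\in\{2m,2m+1\}$
\[
\|E_{-l}X_0\|_1\le a_m+C\beta(m)^{1-1/r},\qquad\|X_0-E_lX_0\|_1\le2a_m .
\]
Both variables are bounded in $L_r$, and H\"older's inequality gives $\|\cdot\|_3\le\|\cdot\|_1^\theta\|\cdot\|_r^{1-\theta}$ with $\theta=\frac{1+\delta}{3(3+\delta)}$. Hence
\[
\gamma_{2m}+\gamma_{2m+1}\le Cc_m^s,\quad\text{where}\quad
c_m=a_m^{\delta/(\delta+3)}+\beta(m)^{\delta/(\delta+4)},\quad s=\frac{1+\delta}{3\delta}>\frac13 .
\]
For large $m$ we have $c_m\le1$. If $c_m\le m^{-3}$, then $c_m^s\le m^{-3s}$, and otherwise $c_m^s\le c_m^{1/3}\le m^2c_m$. So $\sum_l\gamma_l<\infty$ by conditions 2 and 3.

It follows that
\[
Z_i=\sum_{m\in\Z}\big(E_iX_m-1_{\{m\le i\}}X_m\big)
\]
converges in $L_3$, since the $m$th term has norm at most $\gamma_{|m-i|}$. The variables $D_i=X_i+Z_i-Z_{i-1}=\sum_m(E_iX_m-E_{i-1}X_m)$ satisfy \eqref{decomp}.

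For $m\ge0$ and $h=\lfloor m/2\rfloor$, splitting $X_0=(X_0-E_hX_0)+E_hX_0$ gives
\[
\big|E[\langle X_0,x\rangle\langle X_m,y\rangle]\big|\le\|x\|\,\|y\|\,\|X_0\|_2\,(\gamma_h+\gamma_{m-h}).
\]
Negative lags follow by exchanging $x$ and $y$. Thus \eqref{cov} converges absolutely, and its sum is the limit of $n^{-1}E[\langle X(I),x\rangle\langle X(I),y\rangle]$ for $I=\{1,\dots,n\}$. Since $\|X(I)-D(I)\|_2\le2\|Z_0\|_2$ and martingale differences are uncorrelated, this limit is $E[\langle D_1,x\rangle\langle D_1,y\rangle]$.
\end{proof}

The following inequality is from Bercu and Touati (2008, Lemma B.1). We include a proof.

\begin{lemma}\label{expo}
Let $\eta_1,\dots,\eta_n$ be real martingale differences for the filtration $(\F_{-\infty}^i)$, such that $Q=\sum_i(\eta_i^2+E_{i-1}\eta_i^2)$ is almost surely finite. Then $E\exp(\sum_i\eta_i-Q/2)\le1$.
\end{lemma}

\begin{proof}
For real $x$ we have $e^{-x+x^2/2}\ge1-x+x^2/2>0$ and
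\[
(1-x+x^2/2)(1+x+x^2/2)=1+x^4/4\ge1 .
\]
So $e^{x-x^2/2}\le1+x+x^2/2$, and therefore $E_{i-1}e^{\eta_i-\eta_i^2/2}\le1+\frac12E_{i-1}\eta_i^2\le\exp(\frac12E_{i-1}\eta_i^2)$. Apply this for $i=n,n-1,\dots,1$.
\end{proof}

We now come to the main estimate.

\begin{lemma}\label{blocks}
Let $(D_i)$ be a functional of the ergodic sequence $\xi$ with values in a separable Hilbert space, such that $E_iD_i=D_i$, $E_{i-1}D_i=0$ and $E\|D_1\|^3<\infty$. There is a constant $C$ such that almost surely, for all large $n$ and all $1\le p\le n$, with $k=\lfloor n/p\rfloor$,
\begin{align}
M_{n,p}(D)^2&\le Cn\,(p/n)^{1/3}\log n,\label{maxbound}\\
\Big|\sum_{j=1}^k\|D(B_j)\|^2-\sum_{i=1}^{kp}\|D_i\|^2\Big|&\le Cn\,(p/n)^{1/6}\log n.\label{varbound}
\end{align}
\end{lemma}

\begin{proof}
Put $v_i=\|D_i\|^2+E_{i-1}\|D_i\|^2$ and $K=1+\|v_1\|_{3/2}$. By the ergodic theorem, almost surely $\sum_{i=1}^nv_i^{3/2}\le K^{3/2}n$ for all large $n$. H\"older's inequality then gives
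\begin{equation}\label{holder}
v(J)\le K|J|^{1/3}n^{2/3}\qquad\text{for all }J\subset\{1,\dots,n\}.
\end{equation}

Consider adjacent intervals $J_1,\dots,J_q\subset\{1,\dots,n\}$ of a common length $\ell$, with union $J$, and an integer $1\le u\le3Kn$. For $i\in J_j$ set $\eta_i=\langle\sum_{h\in J_j,\,h<i}D_h,D_i\rangle$, and set $\eta_i=0$ for $i\notin J$. These are martingale differences, and $Q\le M_{n,\ell}(D)^2\,v(J)$ by the Cauchy--Schwarz inequality. Lemma \ref{expo} for $\pm\eta_i/u$ and Markov's inequality show that
\[
\Big|\sum_i\eta_i\Big|\le6u\log n+\frac Q{2u}
\]
outside an event of probability at most $2n^{-6}$. By \eqref{square}, this inequality implies
\begin{equation}\label{master}
\Big|\sum_{j=1}^q\|D(J_j)\|^2-\sum_{i\in J}\|D_i\|^2\Big|\le12u\log n+\frac{v(J)}u\,M_{n,\ell}(D)^2 .
\end{equation}
There are at most $3Kn^4$ choices of $(\min J,\ell,q,u)$. By the Borel--Cantelli lemma, almost surely \eqref{master} holds for all of them once $n$ is large. We use it twice.

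First let $q=1$, and let $J$ be an interval at which the maximum $M=M_{n,p}(D)$ is attained. Put $w=Kp^{1/3}n^{2/3}$ and $u=\lceil2w\rceil\le3w$. Then $v(J)\le w$ by \eqref{holder}, so \eqref{master} gives
\[
M^2\le w+36w\log n+\tfrac12M^2 .
\]
This proves \eqref{maxbound}.

Now take the intervals $B_1,\dots,B_k$ and $u=\lceil n(p/n)^{1/6}\rceil$. Inserting $v(J)\le Kn$ and \eqref{maxbound} into \eqref{master} gives \eqref{varbound}.
\end{proof}

\section{Proofs of the main results}

None of the processes or statistics changes when a constant is added to all $X_i$, so we assume $\mu=0$. Let $(D_i)$ and $(Z_i)$ be as in Lemma \ref{gordin}. By the ergodic theorem, almost surely
\begin{equation}\label{zbound}
\sum_{i=0}^n\|Z_i\|^3=O(n),\qquad\text{and hence}\qquad\max_{0\le i\le n}\|Z_i\|=O(n^{1/3}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{fclt}]
The series \eqref{cov} was treated in Lemma \ref{gordin}. Apply Lemma \ref{lift} with $k_n=n$, $\zeta_{n,i}=D_i/\sqrt n$ and $Y=D_1$. Condition \eqref{lindeberg} holds by dominated convergence, and \eqref{bracket} is the $L_1$ ergodic theorem for $E_{i-1}\|LD_i\|^2$. By \eqref{decomp} and \eqref{zbound}, the normalized partial sums of $(X_i)$ and $(D_i)$ almost surely differ by $O(n^{-1/6})$, uniformly in $t$.
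\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
Fix an outcome for which the decomposition \eqref{decomp} and the bound \eqref{zbound} hold and for which, for every $L\in\mathcal L$, the sequence $(LD_i)$ satisfies the conclusion of Lemma \ref{blocks} and $n^{-1}\sum_{i=1}^n\|LD_i\|^2\to E\|LD_1\|^2$. Almost every outcome has these properties, and they do not refer to a choice of block lengths. Let $p=p(n)$ satisfy \eqref{length} and put $N=kp$. Then $N/n\to1$, $k/n\to0$ and $k/\log n\to\infty$.

\emph{Short sums are small.} By \eqref{decomp}, \eqref{zbound} and \eqref{maxbound},
\begin{equation}\label{small}
M_{n,p}(X)\le M_{n,p}(D)+O(n^{1/3})=o(\sqrt n).
\end{equation}
In the same way, $M_{n,n}(X)^2=O(n\log n)$.

\emph{The variances converge.} Let $b_j=X(B_j)-k^{-1}\sum_{i=1}^NX_i$ be the centered block sums. Since $X(B_j)-D(B_j)=Z_{(j-1)p}-Z_{jp}$, H\"older's inequality and \eqref{zbound} give
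\begin{align*}
\sum_{j=1}^k\|b_j-D(B_j)\|^2&\le6\sum_{j=0}^k\|Z_{jp}\|^2+\frac3kM_{n,n}(X)^2\\
&=O\big(k^{1/3}n^{2/3}\big)+O\Big(\frac{n\log n}k\Big)=o(n).
\end{align*}
By \eqref{varbound} for $(LD_i)$ and \eqref{length}, we have $N^{-1}\sum_j\|LD(B_j)\|^2\to E\|LD_1\|^2$. The triangle inequality in $\ell_2$ now yields
\begin{equation}\label{variance}
\frac1N\sum_{j=1}^k\|Lb_j\|^2\to E\|LD_1\|^2\qquad\text{for all }L\in\mathcal L .
\end{equation}

\emph{Conclusion.} With the data fixed, the variables $\zeta_{n,j}=b_{\pi_j}/\sqrt N$, $j\le k$, are independent and centered. Their norms are at most $2M_{n,p}(X)/\sqrt N$, which tends to $0$ by \eqref{small}, so \eqref{lindeberg} holds. The sum in \eqref{bracket} equals $\lfloor kt\rfloor/k$ times the left side of \eqref{variance}. Lemma \ref{lift} with $Y=D_1$ therefore gives $V_n\Rightarrow_*W$ for $V_n(t)=\sum_{j\le kt}\zeta_{n,j}$. Finally, $\sqrt N\,(W_{n,p}^*(t)-V_n(t))$ is a sum over an initial part of one drawn block, minus its bootstrap mean. Hence
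\[
\sup_{t\in[0,1]}\|W_{n,p}^*(t)-V_n(t)\|\le2M_{n,p}(X)/\sqrt N\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cusum}]
The contribution of the shift to the normalized CUSUM process converges uniformly to $-\phi_\tau(t)\Delta$. Since $W$ and $-W$ have the same law, the first claim follows from Theorem \ref{fclt} and the continuous mapping theorem.

Replacing $X$ by $Y_n=(Y_{n,i})_i$ changes $M_{n,p}$ and each $b_j$ by at most $2p\|\Delta_n\|=O(p/\sqrt n)$. As $p/\sqrt n=o(\sqrt n)$ and $kp^2/n=o(n)$, we still have $M_{n,p}(Y_n)=o(\sqrt n)$ and \eqref{variance}. The last step of the preceding proof used only these two facts, so the centered bootstrap process of $Y_n$ converges weakly to $W$, almost surely. The centering changes the CUSUM sums by
\[
\sum_{i=1}^mE^*Y_{n,i}^*-\frac mN\sum_{i=1}^NE^*Y_{n,i}^* .
\]
This expression has period $p$ in $m$, so its norm is at most $2M_{n,p}(Y_n)=o(\sqrt n)$. The continuous mapping theorem gives the second claim.
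\end{proof}

\end{document}
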